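# BEYOND SCORE TAMING: OPTIMAL DIMENSION EXPONENTS FOR FIRST-ORDER METROPOLIS SAMPLING OF NODAL PRODUCT TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The score of a density diverges at its nodes, the places where the density vanishes, and the usual remedy is to tame the Langevin drift. We determine how much a Metropolis–Hastings sampler can extract from such a score. Consider a class of $d$-dimensional product targets with one quadratic node per coordinate, at an unknown location. Over all reversible samplers whose proposal uses the current state and score, the minimax warm-start mixing time is $d^{3/5}$, up to one logarithmic factor. Within a nodal cell it is $d^{2/5}$. MALA and every variant that shrinks its drift need at least order $d$ and $d^{2/3}$ steps, respectively. The optimal exponents are attained by a new exact sampler that linearizes the signed square root of the density and uses one gradient per step. We also bound its rejection probability on every target $\Psi^2$ with real $\Psi\in H^3(\mathbb R^d)$, with no assumption on the nodal set. Under bounded coordinatewise Sobolev norms and sparse dependence, this gives a mean squared jump of order at least $d^{-4/7}$ per coordinate.

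## 1 INTRODUCTION

On smooth product targets, the Metropolis-adjusted Langevin algorithm (MALA) turns the score $g=\nabla\log\pi$ into a proposal variance of order $d^{-1/3}$ (Roberts & Rosenthal, 1998). That analysis fails when $\pi$ has zeros. The main example is the density $\Psi^2$ of a wave function, which variational Monte Carlo must sample. At distance $r$ from a simple node of $\Psi$, the score has size about $2/r$.

The established response is to limit the drift (Umrigar et al., 1993; Roberts & Tweedie, 1996). The TamedMALA paper (Anonymous, 2026) identifies the tamers in a broad family that preserve the $d^{-1/3}$ scaling on regular targets. It proves that critical taming loses efficiency there, and names singular scores as a regime where it could pay off. Its singular benchmark $x_1^2e^{-\|x\|^2/2}$ is studied only numerically, and it notes the absence of a boundary-layer theorem. Its Table 3 also shows that every method listed there crosses the node very slowly. This raises the question: *when many coordinates have nodes, what is the best possible use of the singular score, and does taming achieve it?*

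A large score carries information that taming discards, namely the position of the nearby node. We use it as follows. Each coordinate draws a small increment $z_i$ and keeps it with probability proportional to

$$\boxed{\ \min\Big\{1,\ r_i,\ \frac{1+r_i}{4}\Big\}^2,\qquad r_i=\Big|1+\frac{g_iz_i}{2}\Big|,\ }$$

with a small floor on $r_i$. One global Metropolis–Hastings test follows. We call the method **amplitude-balanced Metropolis (ABM)**.

There are four results. The first three concern the product class of Assumption 4.1 and warm starts. First, ABM mixes in $O(d^{3/5}\log d)$ steps, and in $O(d^{2/5}\log d)$ steps within a nodal cell. Second, no reversible sampler that proposes from the current state and score has better exponents. Third, no shrinkage of the Langevin drift reaches these exponents.

| Worst-case mixing time on the class | Across nodes | Within a nodal cell |
|---|---|---|
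| MALA, tamed MALA, Gaussian Barker | $\Omega(d)$ | $\Omega(d^{2/3})$ |
| **ABM** | $O(d^{3/5}\log d)$ | $O(d^{2/5}\log d)$ |
| Every first-order reversible sampler | $\Omega(d^{3/5})$ | $\Omega(d^{2/5})$ |

Fourth, the stationary rejection bound for ABM extends to dependent targets whose amplitudes have three square-integrable derivatives. Their nodal surfaces may be curved, degenerate or shared between coordinates.

## 2 RELATED WORK AND POSITIONING

**Taming and nodes.** Truncated and tamed drifts were developed by Roberts & Tweedie (1996), Brosse et al. (2019) and Anonymous (2026). In quantum Monte Carlo, Umrigar et al. (1993) derived a drift limiter from a locally linear wave function, and Umrigar (1993) built Metropolis proposals from local approximations of the wave function. The idea of approximating $\Psi$ itself comes from that literature. To our knowledge, dimension-dependent guarantees for it have not been proved.

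**Balanced proposals.** The identity $b(r)=rb(1/r)$ used below is the local-balance condition of Zanella (2020). Livingstone & Zanella (2022) and Vogrinc et al. (2023) apply balancing functions to the prediction $e^{g_iz_i}$ of the density ratio and obtain $d^{-1/3}$ scaling on regular targets. The latter paper also finds it useful to leave some coordinates unmoved. ABM uses a different prediction, together with a balancing function that is affine near $1$.

**Scaling and lower bounds.** Nonclassical exponents are known for particular algorithms on discontinuous, rough and Laplace targets (Neal et al., 2012; Vogrinc & Kendall, 2021; Crucinio et al., 2025). Durmus et al. (2017) treat random-walk Metropolis on some vanishing densities. The sharp mixing bounds for MALA (Chewi et al., 2021; Wu et al., 2022) assume a Lipschitz score, and the higher-order proposals of Dobson et al. (2026) are analyzed for smooth potentials. Both settings exclude nodes. Our lower bound applies to all first-order reversible proposals at once. It shows that the exponent $1/3$ is unattainable on our class, even within a cell, where the target is strongly log-concave.

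## 3 METHOD

We treat two settings together:

$$\textit{free nodes: }\ \sigma(t)=|t|,\ \ \nu=3;\qquad\quad \textit{fixed nodes: }\ \sigma(t)=\max\{t,0\},\ \ \nu=2.$$

A one-dimensional density is written $\sigma(\psi)^2$, where the real function $\psi$ is its *amplitude*. Its score is $2\psi'/\psi$. With fixed nodes, only the region $\psi>0$ is sampled.

### 3.1 THE SAMPLER

Choose a step size $0<\varepsilon\le1/3$ and a thinning parameter $k\ge2$. Define

$$b(r)=\min\Big\{1,r,\frac{1+r}4\Big\},\qquad p_i(x,z)=\frac1k\,b\Big(\max\Big\{\sigma\Big(1+\frac{g_i(x)z}2\Big),\varepsilon\Big\}\Big)^2. \tag{1}$$

One step of ABM from $x$ is as follows.

1. Draw independent $z_1,\dots,z_d$ uniformly from $[-\varepsilon,\varepsilon]$.
2. Put each $i$ in a set $S$ independently with probability $p_i(x,z_i)$. Let $y=x+\sum_{i\in S}z_ie_i$.
3. Reject if $\pi(y)=0$. Otherwise accept $y$ with probability

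$$1\wedge\frac{\pi(y)}{\pi(x)}\prod_{i\in S}\frac{p_i(y,-z_i)}{p_i(x,z_i)}\prod_{i\notin S}\frac{1-p_i(y,z_i)}{1-p_i(x,z_i)}. \tag{2}$$

Let $\iota$ be the involution of $(x,z,S)$ that replaces $x$ by $y$ and negates $z_i$ for $i\in S$. Formula (2) is the Metropolis–Hastings rule for $\iota$, so ABM is $\pi$-reversible for every target (Tierney, 1998). A step costs one density evaluation, one score evaluation and $O(d)$ further operations.

### 3.2 WHY THIS BALANCING FUNCTION

The number $1+g(x)z/2$ is the tangent-line prediction of $\psi(x+z)/\psi(x)$, and it stays accurate next to a simple node. Away from nodes, the affine branch of $b$ makes the probability flux proportional to $(\psi(x)+z\psi'(x)/2)^2$. The two ends of a move agree on this midpoint prediction up to $O(|z|^3)$.

## 4 THEORY

The letters $c,C$ denote positive absolute constants that may change from line to line. For a stationary reversible chain $(X_0,X_1)$ with kernel $P$, write

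$$\mathcal E_P(F)=\tfrac12\mathbb E(F(X_1)-F(X_0))^2,\qquad J(P)=\tfrac1d\,\mathbb E\|X_1-X_0\|^2.$$

Let $t_{\rm mix}(P)$ be the least $n$ such that $\|\mu P^n-\pi\|_{\rm TV}\le\tau_0$ for every probability measure $\mu\le2\pi$. Here $\tau_0$ is a small absolute constant, fixed in Appendix A.5.

**Assumption 4.1 (Nodal product target).** *The density is proportional to $\prod_{i=1}^d\sigma(\psi_i(x_i))^2$, where $\psi_i(u)=(u-s_i)e^{-W_i(u)}$, $W_i\in C^3(\mathbb R)$, and*

$$|s_i|\le1,\qquad |W_i'(0)|\le1,\qquad \tfrac14\le W_i''\le1,\qquad |W_i'''|\le1.$$

The class contains $\pi_\star\propto\prod_i\sigma(x_i)^2e^{-x_i^2/2}$, which places the node of the TamedMALA benchmark in every coordinate.

### 4.1 THE OPTIMAL EXPONENTS

A *first-order reversible sampler* consists of a Markov kernel $Q(x,g;dy)$ from $\mathbb R^{2d}$ to $\mathbb R^d$ and, for each target, a $\pi$-reversible kernel $P_\pi$ such that

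$$P_\pi(x,B)\le Q(x,g(x);B)\qquad\text{whenever }x\notin B.$$

The same $Q$ serves the whole class. It may be singular, couple all coordinates and make jumps of any length. The acceptance rule may use complete knowledge of $\pi$.

**Theorem 4.2 (Minimax mixing time).** *Consider the targets of Assumption 4.1, with free or fixed nodes and $d\ge2$.*

*(a) Let $M\ge2$ and $0<\tau\le1/2$ satisfy $\log(M/\tau)\le d^{1/5}$. For suitable absolute constants $c_0,C_0$, let $P$ be ABM with $\varepsilon=c_0d^{-1/5}$ and $k=C_0\log(M/(\tau\varepsilon))$. On every target and from every $\mu\le M\pi$, the chain $(I+P)/2$ is within $\tau$ of $\pi$ in total variation after*

$$C\,d^{\nu/5}\log(dM/\tau)\log(M/\tau)\quad\text{steps.}$$

*(b) For every first-order reversible sampler there is a target with $t_{\rm mix}(P_\pi)\ge c\,d^{\nu/5}$.*

*In particular,*

$$\boxed{\ c\,d^{\nu/5}\ \le\ \inf_{\rm samplers}\ \sup_\pi\ t_{\rm mix}(P_\pi)\ \le\ C\,d^{\nu/5}\log d.\ }$$

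The exponents can be understood as follows. A fraction $\varepsilon^3$ of the coordinates lies within $\varepsilon$ of a node. Their scores locate the node to accuracy $\varepsilon^2$, so each contributes a Hastings error of order $\varepsilon$. The total variance is $d\varepsilon^5$, which permits $\varepsilon\asymp d^{-1/5}$. Exploring a cell then takes $\varepsilon^{-2}$ steps, and crossing a node takes $\varepsilon^{-3}$ steps.

### 4.2 TAMING DOES NOT ATTAIN THEM

**Proposition 4.3 (Cost of shrinking the drift).** *Let $P$ be the Metropolis–Hastings chain for $\pi_\star$ with proposal $N(x+\frac\delta2\widetilde g(x),\delta I)$, where each $\widetilde g_i(x)$ lies between $0$ and $g_i(x)$. For every $\delta>0$,*

$$J(P)\le Cd^{-2/3},\qquad t_{\rm mix}(P)\ge c\,d^{\nu/3}.$$

*The same bounds hold for the Barker proposal with $N(0,\delta)$ increments.*

This covers MALA, truncated MALA and the whole TamedMALA family, for all parameters and block sizes.

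### 4.3 ARBITRARY NODAL SURFACES

**Assumption 4.4 (Sobolev amplitudes).** *For each $i$, the conditional density of $x_i$ given $x_{-i}$ is $\sigma(\psi_i(\cdot\mid x_{-i}))^2$, with $\psi_i$ real and*

$$K_i:=\mathbb E_\pi\|\psi_i(\cdot\mid X_{-i})\|_{H^3(\mathbb R)}^2<\infty.$$

Every density $\Psi^2$ with real $\Psi\in H^3(\mathbb R^d)$ satisfies this with free nodes and $K_i=\sum_{j=0}^3\|\partial_i^j\Psi\|_2^2$. For independent $X\sim\pi$ and $Z\sim{\rm Unif}[-\varepsilon,\varepsilon]$, define the pair interaction

$$\mathcal I_{ij}=\mathbb E\Big[\min\{1,\varepsilon^2(g_i(X+Ze_j)-g_i(X))^2\}\,;\ \pi(X+Ze_j)>0\Big].$$

**Theorem 4.5 (Rejection bound).** *Under Assumption 4.4, the stationary rejection probability of ABM is at most*

$$C\Big(\frac{\varepsilon^5}k\sum_iK_i+\frac1{k^2}\sum_{i\ne j}\mathcal I_{ij}\Big)^{1/2}.$$

**Corollary 4.6 (Stationary speed).** *Suppose Assumption 4.4 holds with all $K_i\le K$, and $d$ is large in terms of $K$. In each case below, there are $\varepsilon,k$ depending only on $d$ and $K$ for which ABM satisfies the stated bound.*

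*(a) If $\pi$ is a product, then $J\ge c_Kd^{-2/5}$.*

*(b) If $\pi\propto e^{-V(x)}\prod_i\pi_i(x_i)$ and $\nabla V$ is $K$-Lipschitz, then $J\ge c_Kd^{-1/2}$.*

*(c) If the nodes are free, $\pi=\Psi^2$ with real $\Psi\in H^3(\mathbb R^d)$, and $g_i$ depends on $x_j$ for at most $Kd$ pairs $(i,j)$, then $J\ge c_Kd^{-4/7}$.*

All three classes contain the free-node $\pi_\star$ when $K$ is large enough, and all three rates exceed the $d^{-2/3}$ ceiling of Proposition 4.3. The sampler is not told the nodes, the factorization or the dependence graph.

**Proof overview.** Appendix A contains the proofs. They have four main steps:

1. A Sobolev inequality on the boundary layer bounds the squared flux asymmetry of one coordinate by $C\varepsilon^5$.
2. One ABM proposal is therefore close in law to a sweep of exactly reversible single-coordinate updates.
3. On products, a negative-moment bound turns that closeness into a comparison of Dirichlet forms.
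4. For the lower bound, a Hardy inequality shows that a nearly symmetric flux must propose too many points next to a node. This inequality tensorizes over arbitrary joint proposals.

## 5 EXAMPLES

Corollary 4.6(a) covers independent copies of $f(u)^2e^{-u^4}$ or $f(u)^2e^{-u^6}$ for any nonzero real polynomial $f$. Multiple zeros and superlinear scores may thus occur together.

Part (b) covers $\pi\propto e^{-x^\top Ax/2}\prod_ix_i^2$ for any symmetric $A$ with spectrum in a fixed compact subset of $(0,\infty)$. The matrix may be dense.

Part (c) covers the Jastrow-type wave function $\Psi\propto e^{-\|x\|^2/4}\prod_{i\sim j}(x_i-x_j)$ on any graph of bounded degree. In the last two examples, each conditional amplitude is a polynomial of bounded degree times a Gaussian of width comparable to one. Equivalence of norms in finite dimensions then bounds $K_i$.

## 6 DISCUSSION AND LIMITATIONS

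The lower bound concerns reversible chains that propose from one score evaluation. It does not apply to samplers with memory, Hessians, several gradients per proposal, or prior knowledge of the node positions.

The mixing guarantee needs a product target and a warm start. For dependent targets we prove stationary acceptance and speed, and we do not claim that the exponents $1/2$ and $4/7$ are optimal. The $H^3$ assumption excludes Coulomb cusps. We report no experiments, and the constants are not optimized, so the dimension at which ABM overtakes tamed MALA remains to be measured.

## 7 CONCLUSION

On product targets with unknown quadratic nodes, the optimal warm-start exponents for first-order reversible sampling are $3/5$ across nodes and $2/5$ within a cell. Shrinking the drift misses them by polynomial factors. Balancing a tangent-line prediction of the amplitude attains both with the same number of evaluations per step as MALA.

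## A PROOF DETAILS

### A.1 THE FLUX ERROR OF ONE COORDINATE

For real $\psi\in H^3(\mathbb R)$ and $\rho>0$, define the boundary layer $\mathcal L_\rho=\{|\psi|\le\rho|\psi'|\}$.

**Lemma A.1.** *For $j\in\{1,2\}$,*

$$\int_{\mathcal L_\rho}(\psi^{(j)})^2\le C\rho\int|\psi^{(j)}\psi^{(j+1)}|.$$

*Proof.* Let $I$ be an interval on which $\lambda<|\psi^{(j)}|<2\lambda$. We claim that $|I\cap\mathcal L_\rho|\le16\rho$. Consider two points $x_1<x_2=x_1+\ell$ of this set.

If $j=1$, then $\lambda\ell\le|\psi(x_2)-\psi(x_1)|\le4\rho\lambda$, so $\ell\le4\rho$.

If $j=2$, we may assume $\psi''>0$ on $I$. Split $I$ at the zero of $\psi'$, if there is one. When both points lie in the part where $\psi'\ge0$,

$$2\rho\psi'(x_2)\ge\psi(x_2)-\psi(x_1)\ge\ell\psi'(x_1)+\lambda\ell^2/2\ge\ell\psi'(x_2)/4,$$

because $\psi'(x_2)\le\psi'(x_1)+2\lambda\ell$. Hence $\ell\le8\rho$. The other part is symmetric, which proves the claim.

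Let $n(\lambda)$ count the solutions of $|\psi^{(j)}|=\lambda$. The function $\psi^{(j)}$ is continuous and vanishes at infinity, so $\{\lambda<|\psi^{(j)}|<2\lambda\}$ has at most $n(\lambda)+n(2\lambda)$ components. Therefore

$$\frac38\int_{\mathcal L_\rho}(\psi^{(j)})^2=\int_0^\infty\lambda\,\big|\mathcal L_\rho\cap\{\lambda<|\psi^{(j)}|<2\lambda\}\big|\,d\lambda\le20\rho\int_0^\infty\lambda\,n(\lambda)\,d\lambda.$$

By the area formula, the last integral equals $\int|\psi^{(j)}\psi^{(j+1)}|$. ∎

For the density $\sigma(\psi)^2$, define the square-root flux $G(x,y)=\sigma(\psi(x))\sqrt{k\,p(x,y-x)}$, with $p$ as in (1). Set $G(x,y)=0$ when $\sigma(\psi(x))=0$.

**Lemma A.2.** *For $|z|\le\varepsilon\le1/3$,*

$$\int\big(G(x,x+z)-G(x+z,x)\big)^2dx\le C\varepsilon^5\|\psi\|_{H^3}^2.$$

*Proof.* Put $y=x+z$, $\mathcal L=\mathcal L_{2\varepsilon}$ and $T(x,y)=\psi(x)+(y-x)\psi'(x)$. Without the floor in (1), $G$ would equal

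$$G_0(x,y)=B\big(\sigma(\psi(x)),\sigma(T(x,y))\big),\qquad B(u,v)=\min\{u,v,(u+v)/4\}.$$

Outside $\mathcal L$ we have $T(x,y)/\psi(x)\in(1/2,3/2)$, so the floor is inactive. On $\mathcal L$ we have $|G-G_0|\le\varepsilon|\psi|\le2\varepsilon^2|\psi'|$. By Lemma A.1 with $j=1$, we may replace $G$ by $G_0$.

Let $m(x)=\int_{x-\varepsilon}^{x+\varepsilon}|\psi'''|$, so that $\|m\|_2\le2\varepsilon\|\psi'''\|_2$. If $x,y\notin\mathcal L$, then $G_0(x,y)=\sigma(\psi(x)+T(x,y))/4$, and likewise with $x,y$ exchanged. The trapezoid error formula gives

$$|G_0(x,y)-G_0(y,x)|\le\frac14\Big|\int_x^y(u-x)(y-u)\psi'''(u)\,du\Big|\le\varepsilon^2m(x).$$

Otherwise, some $w\in\{x,y\}$ lies in $\mathcal L$. Since $B$ is symmetric and 1-Lipschitz in each argument,

$$|G_0(x,y)-G_0(y,x)|\le|T(x,y)-\psi(y)|+|T(y,x)-\psi(x)|\le\varepsilon^2\big(|\psi''(w)|+m(x)\big).$$

Squaring and integrating gives at most $C\varepsilon^4\int_{\mathcal L}(\psi'')^2+C\varepsilon^6\|\psi'''\|_2^2$. Apply Lemma A.1 with $j=2$. ∎

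### A.2 PROOF OF THEOREM 4.5

Let $\Lambda$ be the law of $(x,z,S)$ when $x\sim\pi$. Accepted proposals have the sub-probability law $\Lambda\wedge\iota_*\Lambda$, so the rejection probability is $\|\Lambda-\iota_*\Lambda\|_{\rm TV}$. As in Chewi et al. (2021), we bound it by comparison with a reversible kernel.

**A reversible sweep.** Define $\bar p_i$ by

$$\pi(x)\bar p_i(x,z)=\min\{\pi(x)p_i(x,z),\ \pi(x+ze_i)p_i(x+ze_i,-z)\}.$$

Lemma A.2, applied to the conditional amplitudes, gives

$$\mathbb E\big(\sqrt{p_i(X,Z)}-\sqrt{\bar p_i(X,Z)}\big)^2\le C\varepsilon^5K_i/k. \tag{3}$$

Let $R_i$ be the kernel that draws $z_i$ and moves by $z_ie_i$ with probability $\bar p_i(x,z_i)$. It is reversible and holds with probability at least $1/2$, so $0\le R_i\le I$ on $L^2(\pi)$.

Starting from $x\sim\pi$, apply each $R_i$ once, in a uniformly random order. Let $\bar\Lambda$ be the resulting law of $(x,z,S)$. Reversing the order and using detailed balance shows that $\iota_*\bar\Lambda=\bar\Lambda$. The rejection probability is therefore at most $2\|\Lambda-\bar\Lambda\|_{\rm TV}$.

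**Sequential comparison.** Fix the order, and reveal the pairs $(z_i,1_{i\in S})$ in that order under both laws. Write $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Bernoulli laws with parameters $p,p'\le1/2$ satisfy $H^2\le2(\sqrt p-\sqrt{p'})^2$. Let $x^{(i)}$ be the state of the sweep just before coordinate $i$ is updated. The conditional squared Hellinger distance at that stage satisfies

$$H_i^2\le2\,\mathbb E_Z\Big(\sqrt{p_i(x,Z)}-\sqrt{\bar p_i(x^{(i)},Z)}\Big)^2. \tag{4}$$

Write $\bar{\mathbb E}$ for expectation under the sweep. We use the standard Hellinger-process bound (see Jacod & Shiryaev, 2003, Chapter V)

$$\|\Lambda-\bar\Lambda\|_{\rm TV}\le C\Big(\bar{\mathbb E}\sum_iH_i^2\Big)^{1/2}. \tag{5}$$

Here is a proof. Relabel the coordinates in the chosen order. Let $L_t$ be the likelihood ratio of the proposal to the sweep after $t$ stages, which is a nonnegative supermartingale. Let $T$ be the first time it exceeds $4$, or $d$ if it never does. Then

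$$\bar{\mathbb E}(1-\sqrt{L_T})^2\le2\big(1-\bar{\mathbb E}\sqrt{L_T}\big)=\bar{\mathbb E}\sum_{t\le T}\sqrt{L_{t-1}}\,H_t^2\le2\,\bar{\mathbb E}\sum_tH_t^2.$$

The total variation distance is $\bar{\mathbb E}(1-L_d)_+\le2\bar{\mathbb E}|1-\sqrt{L_T}|$. Averaging over the order gives (5).

**Using the initial score throughout the sweep.** For every $\phi\in L^2(\pi)$, we claim that

$$\bar{\mathbb E}\big(\phi(x)-\phi(x^{(i)})\big)^2\le4\sum_{j\ne i}\mathcal E_{R_j}(\phi). \tag{6}$$

This is a version of the union bound of Gao (2015). Put $D_j=I-R_j$, $v_0=0$ and $v_j=R_j\cdots R_1\phi-\phi$. Then $v_j=v_{j-1}-D_j(v_{j-1}+\phi)$, and $D_j^2\le D_j$ gives

$$\|v_j\|^2\le\|v_{j-1}\|^2-\langle v_{j-1},D_jv_{j-1}\rangle+\langle\phi,D_j\phi\rangle.$$

Summing shows that $\sum_{j<i}\langle v_{j-1},D_jv_{j-1}\rangle\le\sum_{j<i}\mathcal E_{R_j}(\phi)$. The left side of (6) equals $2\sum_{j<i}\langle\phi,D_j(\phi+v_{j-1})\rangle$, so Cauchy–Schwarz proves the claim.

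Apply (6) to $\phi=\sqrt{k\,p_i(\cdot,z)}$. This function satisfies $|\phi(x)-\phi(x')|\le\min\{1,\varepsilon|g_i(x)-g_i(x')|\}$, so $\mathcal E_{R_j}(\phi)\le\mathcal I_{ij}/k$. Since $x^{(i)}\sim\pi$, inequalities (3), (4) and (6) give

$$\bar{\mathbb E}H_i^2\le\frac{C\varepsilon^5K_i}k+\frac C{k^2}\sum_{j\ne i}\mathcal I_{ij}.$$

Substituting in (5) completes the proof. ∎

### A.3 PROOF OF COROLLARY 4.6

In case (a), $\mathcal I_{ij}=0$ for $i\ne j$. In case (b), $\sum_{i:\,i\ne j}\mathcal I_{ij}\le K^2\varepsilon^4$ for each $j$.

In case (c), we show that $\mathcal I_{ij}\le CK\varepsilon^3$ for every pair. Lemma A.1 with $j=1$ and $\rho=2/t$ gives $\pi(|g_i|\ge t)\le CKt^{-3}$. Hence

$$\mathbb E\min\{1,(\varepsilon g_i)^4\}\le CK\varepsilon^3. \tag{7}$$

Let $\Delta$ denote the increment from $x$ to $x+ze_j$, and put $q=|\Delta\Psi/\Psi|$. If $q\le1/2$, then $|\Delta g_i|\le4|\Delta\partial_i\Psi|/|\Psi|+2|g_i|q$. For all values of $q$, therefore,

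$$\min\{1,\varepsilon^2(\Delta g_i)^2\}\le C\Big[\frac{\varepsilon^2(\Delta\partial_i\Psi)^2}{\Psi^2}+\min\{1,(\varepsilon g_i)^4\}+\min\{1,q^4\}\Big].$$

The last term satisfies

$$\min\{1,q^4\}\le C\min\{1,(\varepsilon g_j)^4\}+C(\Delta\Psi-z\partial_j\Psi)^2/\Psi^2.$$

We also have $\|\Delta\partial_i\Psi\|_2\le\varepsilon\|\partial_i\partial_j\Psi\|_2$ and $\|\Delta\Psi-z\partial_j\Psi\|_2\le\varepsilon^2\|\partial_j^2\Psi\|_2$, while $\|\partial_i\partial_j\Psi\|_2^2\le\|\partial_i^2\Psi\|_2\|\partial_j^2\Psi\|_2\le K$. Integrating against $\Psi^2$ and using (7) gives the pair bound.

In the three cases, choose respectively

$$(\varepsilon,k)=(c_Kd^{-1/5},\,2),\qquad(c_Kd^{-1/6},\,d^{1/6}),\qquad(c_Kd^{-1/7},\,d^{2/7}).$$

For small $c_K$, Theorem 4.5 bounds the rejection probability by $1/4$.

Since $\mathbb Eg_i^2\le4K$, with probability at least $3/4$ half or more of the coordinates satisfy $\varepsilon|g_i|\le1$. Given $x$, each of these is independently proposed to move by at least $\varepsilon/2$ with probability at least $c/k$. As $d/k$ is large, $\|y-x\|^2\ge cd\varepsilon^2/k$ with probability at least $1/2$. This event and acceptance occur together with probability at least $1/4$. Hence $J\ge c\varepsilon^2/k$. ∎

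### A.4 PROOF OF THEOREM 4.2(a)

Under Assumption 4.1, the normalized amplitudes satisfy $K_i\le C$. The laws $\Lambda$ and $\bar\Lambda$ of Appendix A.2 are products, and the sweep is $\bar P=\bigotimes_iR_i$.

**Step 1: comparison of Dirichlet forms.** Let $L_i$ be the density of the absolutely continuous part of $\Lambda_i$ with respect to $\bar\Lambda_i$. It is at least $1$ on a move and at least $1-1/k$ otherwise. For $u\ge1-1/k$,

$$u^{-k}\le1+k(1-u)+Ck^2(\sqrt u-1)^2.$$

This follows from Taylor's theorem for $u\le4$, and from $u\le4(\sqrt u-1)^2$ for $u\ge4$. By (3),

$$\bar{\mathbb E}(\sqrt{L_i}-1)^2+(1-\bar{\mathbb E}L_i)=H^2(\Lambda_i,\bar\Lambda_i)\le C\varepsilon^5/k.$$

Hence $L=\prod_iL_i$ satisfies $\bar{\mathbb E}L^{-k}\le e^{Ckd\varepsilon^5}\le e^k$ when $c_0$ is small. Markov's inequality gives $\bar\Lambda(L<e^{-2})\le e^{-k}$. The law of accepted proposals dominates $\min\{L,L\circ\iota\}\bar\Lambda$. For bounded $F$, it follows that

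$$\mathcal E_{\bar P}(F)\le e^2\mathcal E_P(F)+e^{-k}\operatorname{osc}(F)^2. \tag{8}$$

**Step 2: one coordinate.** Drop the index $i$. Suppose $|x-s|,|y-s|\le2\varepsilon^{-1/2}$ and $|z|\le\varepsilon$, where $z=y-x$. We claim that

$$G(x,y)^2\ge c\min\{\pi(x),\pi(y)\}. \tag{9}$$

Assume $\pi(x)>0$, and let $r$ be the argument of $b$ in (1). We have $b(r)\ge\frac12\min\{1,r\}$ and

$$1+\frac{g(x)z}2=\frac{y-s}{x-s}-zW'(x).$$

If $|x-s|\ge4\varepsilon$, then $r\ge1/2$ for small $\varepsilon$. Otherwise $|W'(x)|\le3$, and the floor $r\ge\varepsilon$ gives

$$\sqrt{\pi(y)/\pi(x)}\le2\,\sigma\Big(\frac{y-s}{x-s}\Big)\le2(r+3\varepsilon)\le8r.$$

This proves (9). Integrating over such pairs gives

$$\mathcal R:=\frac1\varepsilon\iint(F(x)-F(y))^2\min\{\pi(x),\pi(y)\}\,dx\,dy\le Ck\,\mathcal E_R(F).$$

On $\Omega_+=(s,s+\varepsilon^{-1/2})$ we have $\pi(x)\le C\pi(x+t)$ for $0\le t\le\varepsilon$. Put $\bar F(x)=\int\varphi(t)F(x+\varepsilon t)\,dt$, where $\varphi$ is a smooth probability density supported in $(0,1)$. Cauchy–Schwarz and $\int\varphi'=0$ give

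$$\int_{\Omega_+}\big[(F-\bar F)^2+\varepsilon^2(\bar F')^2\big]\pi\le C\mathcal R. \tag{10}$$

A density on an interval with $(-\log\pi)''\ge1/2$ has Poincaré constant at most $2$ (Brascamp & Lieb, 1976). So for some constant $m_+$,

$$\int_{\Omega_+}\big[(\bar F-m_+)^2+(F-m_+)^2\big]\pi\le C\varepsilon^{-2}\mathcal R. \tag{11}$$

With free nodes, the same holds on $\Omega_-=(s-\varepsilon^{-1/2},s)$ with a constant $m_-$, and we must compare $m_+$ with $m_-$. Let $I_\pm=s\pm[\varepsilon/4,\varepsilon/2]$. For $x\in I_+$ and $x'\in[s+1,s+2]$,

$$(\bar F(x)-\bar F(x'))^2\le\int_{\Omega_+}(\bar F')^2\pi\cdot\int_x^{x'}\frac1\pi\le C\varepsilon^{-3}\mathcal R.$$

Average over $x'$, and use (10), (11) and $\pi\asymp\varepsilon^2$ on $I_+$. The Lebesgue average of $(F-m_+)^2$ over $I_+$ is then at most $C\varepsilon^{-3}\mathcal R$. The corresponding bound holds on $I_-$. By the definition of $\mathcal R$, the average of $(F(x)-F(y))^2$ over $I_+\times I_-$ obeys the same bound. Hence $(m_+-m_-)^2\le C\varepsilon^{-3}\mathcal R$.

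Let $\Omega=\Omega_+\cup\Omega_-$ for free nodes and $\Omega=\Omega_+$ for fixed nodes. Let $\Pi$ be the orthogonal projection $F\mapsto1_\Omega(F-\pi(F\mid\Omega))$. We have shown that

$$0\le R\le I-\gamma\Pi,\qquad\gamma=c\varepsilon^\nu/k.$$

**Step 3: tensorization and iteration.** The projections $\Pi_i$ commute, so

$$\bar P\le\bigotimes_i(I-\gamma\Pi_i)\le I-\gamma(I-\mathsf H),\qquad\mathsf H=\bigotimes_i(I-\Pi_i).$$

From a point of $\boldsymbol\Omega=\prod_i\Omega_i$, the Markov kernel $\mathsf H$ resamples from $\pi(\cdot\mid\boldsymbol\Omega)$. Thus $\mathcal E_{\mathsf H}(F)\ge\operatorname{Var}F-\pi(\boldsymbol\Omega^c)\operatorname{osc}(F)^2$. Gaussian tails give $\pi(\boldsymbol\Omega^c)\le Cde^{-c/\varepsilon}$. With (8), we obtain a weak Poincaré inequality in the sense of Andrieu et al. (2022):

$$\operatorname{Var}F\le\frac{e^2}\gamma\mathcal E_P(F)+\beta\operatorname{osc}(F)^2,\qquad\beta=\frac{e^{-k}}\gamma+Cde^{-c/\varepsilon}.$$

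Let $f_n$ be the density with respect to $\pi$ after $n$ steps of $(I+P)/2$. Then $0\le f_n\le M$ and $\operatorname{Var}f_{n+1}\le\operatorname{Var}f_n-\frac12\mathcal E_P(f_n)$. Therefore

$$\operatorname{Var}f_n\le Me^{-n\gamma/15}+\beta M^2.$$

For large $C_0$ and small $c_0$, the condition $\log(M/\tau)\le d^{1/5}$ gives $\beta M^2\le\tau^2$. The first term is at most $\tau^2$ once $n\ge30\gamma^{-1}\log(M/\tau)$. The total variation distance is at most $\frac12\sqrt{\operatorname{Var}f_n}$, which proves the claim. ∎

### A.5 PROOF OF THEOREM 4.2(b)

**Test functions.** For a coordinate with node $s$, let

$$F_s(u)=1_{u>s}\ \ \text{(free nodes)},\qquad F_s(u)=\min\{|u-s|,1/8\}\ \ \text{(fixed nodes)}.$$

Its variance is at least an absolute constant $v_0>0$ throughout the class. Set $\tau_0=v_0/2$.

For $F=F_{s_i}(x_i)$, the measure $\mu=(1+F-\pi F)\pi$ satisfies $\mu\le2\pi$. The spectral theorem gives $\mu P^nF-\pi F\ge v_0-n\mathcal E_P(F)$ for reversible $P$. Hence

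$$t_{\rm mix}(P)\ge\frac{v_0}{2\mathcal E_P(F)}. \tag{12}$$

Put $\varepsilon=d^{-1/5}$. It suffices to find a target and a coordinate with $\mathcal E_{P_\pi}(F)\le C\varepsilon^\nu$.

**A random target.** Let $\chi$ be smooth and compactly supported, with $\chi(u)=u^2$ on $[-1,1]$. For $-6\le j\le5$, let $w_j$ be smooth, equal to $0$ left of $j/16$ and to $1$ right of $(j+1)/16$. Fix a small absolute constant $\lambda$. Let $\mathbb P$ be the uniform law of

$$\theta=(s,\eta,\zeta,\xi)\in[-1,1]\times[-\lambda,\lambda]^2\times\{0,\lambda\}^{12},$$

and define

$$f_\theta(u)=u-s+\eta(\chi(u)-\chi(s)),\qquad\psi_\theta(u)=f_\theta(u)\exp\Big(-\frac{u^2}4+\zeta u+\sum_j\xi_jw_j(u)\Big).$$

Since $f_\theta(u)/(u-s)=1+\eta\int_0^1\chi'(s+t(u-s))\,dt$, these amplitudes satisfy Assumption 4.1 for small $\lambda$. Write $g_\theta=2\psi_\theta'/\psi_\theta$. For real $x\ne y$, set

$$\omega=\varepsilon^{5-\nu}\,1_{|s|\le1/8}\,1_{|x-y|\ge\varepsilon}\,(F_s(x)-F_s(y))^2,\qquad N=1_{|x-s|\le\varepsilon^2}+1_{|y-s|\le\varepsilon^2}.$$

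Thus $\omega\in[0,1]$ measures the progress made by a jump, and $N$ counts its endpoints that are very close to the node.

**Lemma A.3.** *Fix $x\ne y$. Let $U=\sigma(\psi_\theta(x))\phi_1(g_\theta(x))$ and $V=\sigma(\psi_\theta(y))\phi_2(g_\theta(y))$ lie in $L^2(\mathbb P)$, where $\phi_1,\phi_2\ge0$ are arbitrary measurable functions. For an absolute constant $c_1\in(0,1]$,*

$$c_1\mathbb E[\omega UV]\le\mathcal D:=\mathbb E\big[(U-V)^2+NUV\big].$$

*Proof.* Assume $z=y-x\ge\varepsilon$ and $\omega\not\equiv0$. Then $[x,y]$ meets $[-1/4,1/4]$.

*Long jumps: $z\ge1/8$.* The interval $[x,y]$ contains some $[j/16,(j+1)/16]$ with $-6\le j\le5$. Changing $\xi_j$ from $0$ to $\lambda$ leaves both scores and $U$ unchanged, and multiplies $V$ by $e^\lambda$. Since $(U-V)^2+(U-e^\lambda V)^2\ge c(U^2+V^2)$, averaging over $\xi_j$ gives $\mathbb E[UV]\le C\mathcal D$.

*Short jumps: $\varepsilon\le z<1/8$.* Now $x,y\in[-3/8,3/8]$. It suffices to prove the inequality conditionally on $(\zeta,\xi)$. The function $f=f_\theta$ is quadratic on $[-1,1]$, so its two midpoint predictions coincide:

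$$m:=f(x)+\frac z2f'(x)=f(y)-\frac z2f'(y).$$

Put $p=m/f'(x)$ and $q=m/f'(y)$. The score and the sign of $\psi_\theta$ at $x$ are functions of $p$, and those at $y$ are functions of $q$. Hence, almost surely,

$$U=|m|\,a_1(p),\qquad V=|m|\,a_2(q)$$

for some functions $a_1,a_2$. Write $q=pe^{-z\ell}$. Direct calculation gives

$$p=\frac z2+(x-s)\frac{1+\eta(x+s)}{1+2\eta x},\qquad\ell=\frac1z\log\frac{1+2\eta y}{1+2\eta x}.$$

Thus $\partial_sp=-1+O(\lambda)$ and $\partial_\eta\ell=2+O(\lambda)$, uniformly in $x,y$. The density of $p$ is bounded above. The joint density of $(p,\ell)$ is bounded below on $[-1/2,1/2]\times[-\lambda,\lambda]$.

On the half $p>0$, substitute $p=ze^t/2$. Set $\alpha(t)=a_1(ze^t/2)$, $\beta(t)=a_2(ze^t/2)$ and $t_*=\log(1/z)$. Since $|m|\asymp p$,

$$\int_{-\infty}^{t_*}e^{3t}\int_{-\lambda}^\lambda\big(\alpha(t)-\beta(t-z\ell)\big)^2d\ell\,dt\le Cz^{-3}\mathcal D.$$

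Let $\bar\beta(t)=\int\varphi(\ell)\beta(t-z\ell)\,d\ell$, with $\varphi$ a smooth probability density supported in $(-\lambda,\lambda)$. As in (10),

$$\int_{-\infty}^{t_*}e^{3t}\big[(\alpha-\bar\beta)^2+z^2(\bar\beta')^2\big]dt\le Cz^{-3}\mathcal D. \tag{13}$$

When $0\le t\le\varepsilon^2$, we have $|x-s|\le\varepsilon^2$ and so $N\ge1$. Since $U^2\le(U-V)^2+2UV$, this gives

$$\int_0^{\varepsilon^2}\alpha^2\,dt\le Cz^{-3}\mathcal D. \tag{14}$$

Put $E_0=\varepsilon^{-2}z^{-3}\mathcal D$. Because $z\ge\varepsilon$, (13) gives $\int_{-\infty}^{t_*} e^{3t}(\bar\beta')^2\le CE_0$. By (13) and (14), $\bar\beta^2\le CE_0$ at some point of $[0,\varepsilon^2]$. Cauchy–Schwarz then gives $\bar\beta^2\le CE_0$ on all of $[0,t_*]$. On the negative half-line, integration by parts gives the Hardy inequality

$$\int_{-\infty}^0e^{3t}\big(\bar\beta-\bar\beta(0)\big)^2dt\le\frac49\int_{-\infty}^0e^{3t}(\bar\beta')^2dt.$$

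Combining these bounds with (13), we obtain for $z\le\rho\le1/4$

$$\mathbb E[U^2;\,0<p\le\rho]\le Cz^3\int_{-\infty}^{\log(2\rho/z)}e^{3t}\alpha^2\,dt\le C\rho^3E_0.$$

The mirror argument uses the window $|y-s|\le\varepsilon^2$ near $q=-z/2$. It gives the same bound for $\mathbb E[V^2;\,-\rho\le q<0]$. The numbers $p,q$ have the same sign, and $UV\le\frac32\min\{U,V\}^2+(U-V)^2$. Therefore

$$\mathbb E[UV;\,|p|,|q|\le\rho]\le C(\rho/z)^3\varepsilon^{-2}\mathcal D. \tag{15}$$

With free nodes, $\omega\ne0$ forces $s\in[x,y]$ and hence $|p|,|q|\le z$. Since $\omega\le\varepsilon^2$, (15) with $\rho=z$ proves the lemma.

With fixed nodes, $\omega\ne0$ forces $|p|,|q|\le1/4$, and $\omega\le\varepsilon^3z^2$. Then (15) with $\rho=1/4$ gives $\mathbb E[\omega UV]\le C(\varepsilon/z)\mathcal D\le C\mathcal D$. ∎

**Tensorization.** Let $T=1+(c_1\omega-N)/4$, so that $T\ge1/2$. Lemma A.3 gives $\mathbb E[TUV]\le\frac12\mathbb E[U^2+V^2]$. Rescaling $U$ and $V$ gives $\mathbb E[TUV]\le\|U\|_2\|V\|_2$.

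This bound tensorizes in the same way as maximal correlation (Witsenhausen, 1975). Fix a set $S$ of coordinates with $x_i\ne y_i$ for all $i\in S$, and write $\mathsf g_x=(g_{\theta_i}(x_i))_{i\in S}$. For $\phi_1,\phi_2\ge0$, let

$$U=\phi_1(\mathsf g_x)\prod_{i\in S}\sigma(\psi_{\theta_i}(x_i)),\qquad V=\phi_2(\mathsf g_y)\prod_{i\in S}\sigma(\psi_{\theta_i}(y_i)). \tag{16}$$

Integrate one $\theta_i$ at a time. The partial $L^2$ norms again have the form (16) in the remaining coordinates, so

$$\mathbb E\Big[UV\prod_{i\in S}T_i\Big]\le\|U\|_2\|V\|_2. \tag{17}$$

**Application to an arbitrary proposal.** Let $\varrho$ be the probability law proportional to $\big(\int\sigma(\psi_\theta)^2\big)\mathbb P(d\theta)$. Draw $\theta_1,\dots,\theta_d$ independently from $\varrho$, then $x$ from the corresponding product target, and then $y\sim Q(x,g(x);\cdot)$.

In this subsection, let $\Lambda$ be the law of $(\theta,x,y)$. Let $\Lambda^*$ be its image under exchange of $x$ and $y$, and let $\Gamma=\Lambda\wedge\Lambda^*$. By reversibility, the off-diagonal stationary flux of the sampler for each $\theta$ is dominated by the corresponding fibre of $\Gamma$. We claim that

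$$\int_{x\ne y}\ \prod_{i:\,x_i\ne y_i}T_i\ d\Gamma\le1. \tag{18}$$

Restrict to the event that the set of moved coordinates is $S$. Disintegrate the three measures over $v=(x,y,\theta_{S^c})$ with respect to a common base measure. This gives finite measures $\Lambda_v,\Lambda_v^*,\Gamma_v$ in the variable $\theta_S$. Put

$$\mu_x(d\theta_S)=\prod_{i\in S}\sigma(\psi_{\theta_i}(x_i))^2\,\mathbb P(d\theta_i).$$

The proposal sees $\theta_S$ only through $\mathsf g_x$. Hence $\Lambda_v$ is a mixture of the conditional laws $\mu_x(\cdot\mid\mathsf g_x)$. Under $\mu_x$, the vector $\mathsf g_x$ has a Lebesgue density because of the parameters $\zeta_i$, and this density is $\Lambda$-almost surely positive at the realized value. Decomposing the mixing measure therefore gives

$$\Lambda_v=U^2\,\mathbb P^{\otimes S}+\Lambda_v^{\rm sing}.$$

Here $U$ has the form (16), and $\Lambda_v^{\rm sing}$ is carried by $\{\mathsf g_x\in\mathcal N\}$ for a Lebesgue-null set $\mathcal N$.

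The singular part does not contribute to $\Gamma_v$. To see this, consider one coordinate under $\mu_y(\cdot\mid\mathsf g_y)$. Conditioning determines $\zeta$ from the other parameters and leaves $(s,\eta)$ with a density. For fixed $\xi$, the difference $g_\theta(x_i)-g_\theta(y_i)$ is a rational function of $(s,\eta)$, and setting $\eta=0$ shows that it is nonconstant. So $\mathsf g_x$ has a density under this conditional law, and $\Lambda_v^*(\mathsf g_x\in\mathcal N)=0$.

Thus $\Gamma_v\le U^2\mathbb P^{\otimes S}$. Symmetrically $\Gamma_v\le V^2\mathbb P^{\otimes S}$, and hence $\Gamma_v\le UV\,\mathbb P^{\otimes S}$. By (17), the integral $\int\prod_{i\in S}T_i\,d\Gamma_v$ is at most the average of the masses of $\Lambda_v$ and $\Lambda_v^*$. Integrating over $v$ and summing over $S$ proves (18).

**Conclusion.** We have $\log T_i\ge c_1\omega_i/8-N_i$. The $(\theta,x)$ and $(\theta,y)$ marginals of $\Gamma$ are dominated by the stationary law, so $\int N_i\,d\Gamma\le C\varepsilon^6$. Using $\log u\le u$ in (18) gives

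$$\sum_i\int\omega_i\,d\Gamma\le C(1+d\varepsilon^6)\le C.$$

Jumps shorter than $\varepsilon$ contribute at most $C\varepsilon^\nu$ per coordinate. With free nodes, such a crossing must start within $\varepsilon$ of the node. With fixed nodes, $F_s$ is 1-Lipschitz. Altogether,

$$\frac1d\sum_i\int1_{|s_i|\le1/8}\,\big(F_{s_i}(x_i)-F_{s_i}(y_i)\big)^2d\Gamma\le\frac{C\varepsilon^{\nu-5}}d+C\varepsilon^\nu\le C\varepsilon^\nu.$$

Since $\varrho(|s|\le1/8)\ge c$, some target and some coordinate satisfy $\mathcal E_{P_\pi}(F)\le C\varepsilon^\nu$. Apply (12). ∎

### A.6 PROOF OF PROPOSITION 4.3

Put $\varepsilon=\sqrt\delta$. Let $X\sim\pi_\star$, let $Y$ be the proposal, and let $a$ be the acceptance probability. The Barker increment has density $2/(1+e^{-g_iz})$ times that of $N(0,\delta)$. For all the proposals considered, the coordinates of $Y$ are independent given $X$.

The sub-probability law of an accepted proposal is dominated both by $\pi_\star$ and by the law of $Y$. Hence $a\le1-\|{\rm Law}(Y)-\pi_\star\|_{\rm TV}$.

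Suppose $\varepsilon\le8$, and let $0<\kappa\le1$. The event $X_i\in[\varepsilon,2\varepsilon]$ has probability at least $c\varepsilon^3$. On it, $|g_i|\le C/\varepsilon$, so $|Y_i|\le\kappa\varepsilon$ with conditional probability at least $c\kappa$. The number of coordinates of $Y$ in $[-\kappa\varepsilon,\kappa\varepsilon]$ therefore stochastically dominates ${\rm Bin}(d,c\kappa\varepsilon^3)$. Under $\pi_\star$, this count is binomial with success probability at most $C\kappa^3\varepsilon^3$.

If $\varepsilon>8$, each $Y_i$ lies in $[-2,2]$ with conditional probability at most $0.4$. The target probability of that interval exceeds $0.7$. Taking $\kappa$ small and applying Chernoff bounds in both cases gives

$$a\le2\exp\big(-cd\min\{1,\varepsilon^3\}\big).$$

Let $\varepsilon\le1$. Since $g_i\in L^{5/2}(\pi_\star)$, we have $\|Y_i-X_i\|_{5/2}\le C\varepsilon$. Hölder's inequality gives

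$$J\le C\varepsilon^2a^{1/5}\le Cd^{-2/3}.$$

A sign change in coordinate $i$ requires $|X_i|\le2\varepsilon|Z_i|$, where $Z_i$ is the standard Gaussian noise. These events are independent and have probability at most $C\varepsilon^3$. By Cauchy–Schwarz, the expected number of accepted sign changes is at most $C(1+d\varepsilon^3)\sqrt a\le C$.

For $\varepsilon>1$, both conclusions follow from $a\le2e^{-cd}$ and the finite fourth moments of $\pi_\star$. Thus some coordinate has $\mathcal E_P(F)\le C/d$ with free nodes, and $\mathcal E_P(F)\le Cd^{-2/3}$ with fixed nodes. Apply (12). ∎
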